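# Simultaneous Search with Arbitrary Independent Prizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker commits to $n$ options and keeps the best prize they deliver. Chade and Smith proved that a greedy rule, the marginal improvement algorithm, is optimal when the options are independent and each either pays a fixed prize or fails. With richer prizes it need not be optimal.

We extend their theorem to all independent nonnegative prizes with finite means. For every $n$, the algorithm's portfolio is worth at least as much as the best sequential search that inspects up to $n$ options and cannot return to a rejected one. With success-or-failure prizes this benchmark equals the optimal portfolio value, so their theorem is a special case.

For the same class of prizes, we bound the share of the optimal gross value that the algorithm earns. Submodularity alone gives $1-1/e\approx0.632$.

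- For every $n\ge2$, the share is at least the $n$th Hill–Kertz ratio, which exceeds $0.745$. This bound is exact at $n=2$.
- The share is also at least $5/6-O(n^{-1/5})$.

The worst-case share is below $0.83$ at $n=3$, and below $0.916$ for all large $n$.

## 1 Introduction

We study a decision maker (DM) who must choose several risky options at once and can use only one of them. Stigler (1961) posed this problem for identical options, and Weitzman (1979) solved its sequential counterpart for distinct ones. Chade and Smith (2004, 2006) solved the simultaneous problem for distinct options that either succeed or fail. Their main theorem says that the *marginal improvement algorithm* (MIA), which repeatedly adds the option with the largest marginal value, finds an optimal portfolio of every size.

They also showed that optimality can fail once options have two positive prizes, and they left richer prize spaces as an open problem. Such prizes are common.

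**Example 1.** An admission letter comes with a financial aid offer whose size the student cannot foresee.

**Example 2.** A worker sends out several applications before learning whether each firm will hire her, and at what wage.

**Example 3.** A firm funds several prototypes in parallel and develops the one that performs best.

We allow arbitrary independent nonnegative prizes with finite means. Exact optimization is then NP-hard (Chen et al. 2016; Mehta et al. 2020), so an extension of the theorem needs a different form. Theorem 1 supplies one. The first $n$ choices of the MIA are worth at least as much as optimal *sequential search without recall* with $n$ inspections. When options only succeed or fail, recall is worthless, and we recover the theorem of Chade and Smith with a short new proof. In general, the MIA loses no more than the value of recall.

We next ask what share of the optimal gross value the MIA secures. The best published guarantee for general prizes that we know is the submodular bound $1-(1-1/n)^n$ of Nemhauser, Wolsey, and Fisher (1978). Theorems 2–4 give the following bounds on the worst-case share.

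| Portfolio size | Submodular guarantee | Our lower bound | Our upper bound |
|---|---|---|---|
| $n=2$ | $0.75$ | $(2+\sqrt2)/4\approx0.8536$ | $(2+\sqrt2)/4$ |
| $n=3$ | $0.7037$ | $0.8187$ | $0.8298$ |
| $n\to\infty$ | $0.6321$ | $5/6\approx0.8333$ | $0.916$ |

Several papers revisit the success-or-failure case. Olszewski and Vohra (2016) connect it to polymatroid optimization, and Kleinberg and Raghu (2018) and Kapur and Hong (2022) give other proofs of greedy optimality. The published version of Chade and Smith treats "downward-recursive" payoffs, whereas we consider only expected maxima.

For general prizes, Chen et al. (2016), Mehta et al. (2020), and Segev and Singla (2021) give approximation schemes. These come arbitrarily close to the optimum by different methods, with a portfolio tailored to each $n$. Our subject is the MIA itself, which produces one list whose initial segments serve every budget.

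Our results also relate to prophet inequalities. Peng and Tang (2026) and Li (2026a) prove that a searcher who has no recall but chooses the order earns at least $\Gamma\approx0.7454$ times the expected maximum, and that this constant is sharp. Together with Theorem 1, this gives the MIA the share $\Gamma$. Theorem 2 obtains a finite-$n$ bound directly. Theorem 3 passes the limit $\Gamma$ by using a restriction with no counterpart in optimal stopping: each option that the MIA picks late was available, and passed over, at every earlier step.

We begin with the model and two properties of portfolio values. We then prove the comparison with sequential search and bound the algorithm's losses. The longer proofs are in the appendix.

## 2 The Model and Two Ways to Search

**A. The Portfolio Problem.** There is a finite menu $N$. Option $i$ yields a prize $X_i\ge0$ with finite mean and c.d.f. $G_i$, and the prizes are independent. These assumptions hold throughout. Write $q_i=1-G_i$ and $Q_S=\prod_{i\in S}G_i$. The gross value of $S\subseteq N$ is

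$$f(S)=E\max_{i\in S}X_i=\int(1-Q_S),$$

where $f(\varnothing)=0$ and integrals run over prize levels in $[0,\infty)$. For $n\le|N|$, let $f_n^*=\max_{|S|=n}f(S)$. In the *fee problem*, the DM instead maximizes $f(S)-c|S|$ for a given $c>0$.

**B. The Algorithm.** Let $f(T\mid S)=f(S\cup T)-f(S)$, and omit braces around singletons. Start from $S_0=\varnothing$. At step $s$, the MIA picks an option $i_s\notin S_{s-1}$ that maximizes $f(i\mid S_{s-1})$, and sets $S_s=S_{s-1}\cup\{i_s\}$. Ties are broken arbitrarily. The gain at step $s$ is

$$d_s=f(i_s\mid S_{s-1}).$$

In the fee problem, the MIA stops before the first step with $d_s\le c$.

**C. Sequential Search without Recall.** A second searcher inspects options one at a time. She either accepts the observed prize and stops, or loses it for good. If she follows a list $\sigma$ of distinct options, her optimal value $W(\sigma)$ obeys

$$W(\varnothing)=0,\qquad W(j,\sigma)=E\max\{X_j,W(\sigma)\},\tag{1}$$

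where $(j,\sigma)$ is the list that starts with $j$ and continues with $\sigma$. Let $W_n$ be the largest value of a list of $n$ distinct options from $N$.

Rejected prizes are neither available nor informative. So, by backward induction, choosing the options adaptively does not improve on $W_n$ (see Hill 1983). Clearly $W_n\le f_n^*$.

## 3 Commitment Acts as a Convex Change of Utility

For disjoint $S$ and $T$, independence gives

$$f(T\mid S)=\int Q_S(1-Q_T).\tag{2}$$

In particular, $f(j\mid S)=\int Q_Sq_j$ for $j\notin S$. This falls as $S$ grows, so $f$ is submodular, as Chade and Smith observed. We record the standard consequences.

**Lemma 1 (Diminishing Returns)** *The gains satisfy $d_1\ge d_2\ge\cdots\ge0$, and $f(j\mid S_{s-1})\le d_s$ for all $j$. Moreover, $f(T\mid S)\le\sum_{j\in T}f(j\mid S)$. If $T$ consists of options picked after step $a$, then $f(T\mid S_a)\ge\sum_{s:\,i_s\in T}d_s$.*

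*Proof* The bound on $f(j\mid S_{s-1})$ is the choice rule, and it gives $d_{s+1}\le f(i_{s+1}\mid S_{s-1})\le d_s$. For the last two claims, add the members of $T$ one at a time, in the second case in the order picked, and use submodularity. $\square$

The next lemma says that choosing an option leaves a problem of the same kind. Kapur and Hong (2022, Lemma 2) use its success-or-failure case.

**Lemma 2 (Commitment)** *Fix $i\in N$ and let $\phi(x)=E\max\{x,X_i\}$. Then $\phi$ is nondecreasing and convex, with $\phi(x)\ge x$. The prizes $\tilde X_j=\phi(X_j)-\phi(0)$, for $j\ne i$, form a menu with value function $\tilde f(S)=f(S\mid i)$.*

*Proof* Each function $\max\{x,y\}$ of $x$ has the three properties, and expectations preserve them. The new prizes are independent and satisfy $0\le\tilde X_j\le X_j$. By monotonicity and independence,

$$\tilde f(S)=E\,\phi\Big(\max_{j\in S}X_j\Big)-\phi(0)=f(S\cup\{i\})-f(i).\qquad\square$$

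## 4 The Algorithm Dominates Search without Recall

### 4.1 The Comparison Theorem

**Theorem 1** *For any independent nonnegative prizes with finite means, and every $n\le|N|$,*

$$f(S_n)\ge W_n.$$

The idea is to place the MIA's first choice on the sequential searcher's list, and then turn it into a fallback that she always keeps.

*Proof* We use induction on $n$, over all menus at once. The case $n=0$ is trivial.

Let $\sigma$ be a list of length $n\ge1$, and put $i=i_1$. Suppose $i$ is not on the list. The last entry enters (1) only through its mean, $i$ has the largest mean, and (1) is monotone in the continuation value. So replacing the last entry by $i$ weakly raises $W(\sigma)$. We may therefore assume that $\sigma=(\sigma',i,\sigma'')$, where $\sigma'$ and $\sigma''$ may be empty.

Apply Lemma 2 to $i$. The choices $i_2,\dots,i_n$ are a run of the MIA on the transformed menu. Let $\tilde W$ denote list values in that menu, and put $\hat W=\phi(0)+\tilde W$. Then

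$$\hat W(\varnothing)=\phi(0),\qquad\hat W(j,\tau)=E\max\{\phi(X_j),\hat W(\tau)\}.$$

Since $f(i)=\phi(0)$, the induction hypothesis gives

$$f(S_n)\ge\hat W(\sigma',\sigma'').\tag{3}$$

We claim that $\hat W(\tau)\ge\phi(W(\tau))$ for every list $\tau$ that omits $i$. This holds for the empty list. If it holds for $\tau$, then monotonicity and Jensen's inequality give

$$\hat W(j,\tau)\ge E\,\phi\big(\max\{X_j,W(\tau)\}\big)\ge\phi\big(W(j,\tau)\big).$$

This proves the claim. In particular, $\hat W(\sigma'')\ge\phi(W(\sigma''))=W(i,\sigma'')$.

Now attach the entries of $\sigma'$ to the front of both lists, starting with its last entry. Each attachment preserves the inequality, because $\phi(X_j)\ge X_j$. Hence $\hat W(\sigma',\sigma'')\ge W(\sigma)$, and (3) completes the proof. $\square$

### 4.2 Success-or-Failure Prizes and Their Neighbors

Let $u_i=E[X_i\mid X_i>0]$ be the mean prize upon success, with $u_i=0$ if option $i$ never succeeds.

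**Corollary 1** *Let $\varepsilon\ge0$, and suppose $X_i\le u_i+\varepsilon$ almost surely for every $i$. Then $f(S_n)\ge f_n^*-\varepsilon$ for all $n$. In the fee problem, the MIA is within $\varepsilon$ of the optimal net value.*

*Proof* Let $O$ be an optimal set of size $n$. Inspect it in decreasing order of $u_i$ and accept the first positive prize. This earns

$$E\max_{i\in O}u_i\mathbf 1\{X_i>0\}\ge f(O)-\varepsilon.$$

Now apply Theorem 1. In the fee problem the gains $d_s$ are nonincreasing, so the stopped MIA attains $\max_n[f(S_n)-cn]\ge\max_n[f_n^*-cn]-\varepsilon$. $\square$

The case $\varepsilon=0$ is Theorem 1 of Chade and Smith (2004), for both a fixed size and a fee. When $\varepsilon>0$, the error does not grow with the number of applications.

## 5 How Much the Algorithm Can Lose

Let $\rho_n$ be the infimum of $f(S_n)/f_n^*$ over all tie-breaking rules and all menus with $|N|\ge n$ and $f_n^*>0$. Clearly $\rho_1=1$.

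### 5.1 A Guarantee for Every Portfolio Size

For $n\ge2$ and $\beta>0$, consider the recursion

$$x_0=0,\qquad(n-1)x_k=n\,x_{k-1}^{1-1/n}+\beta\quad(k=1,\dots,n).\tag{4}$$

As $\beta$ rises, $x_n$ increases continuously from $0$ to $\infty$. Let $\beta_n$ be the value at which $x_n=1$, and put $\gamma_n=1/(1+\beta_n)$.

These are the ratios that Hill and Kertz (1982) found for stopping a sequence of $n$ i.i.d. prizes. For instance, $\gamma_2=(2+\sqrt2)/4$ and $\gamma_3\approx0.81874$. They converge to $\Gamma\approx0.74544$ (Kertz 1986), and $\gamma_n>\Gamma$ for every $n$ (Li 2026a, Theorem 5).

**Theorem 2** *For any independent nonnegative prizes with finite means, and $2\le n\le|N|$, we have $f(S_n)\ge\gamma_nf_n^*$.*

This does not follow from Theorem 1, since the worst case of $W_2/f_2^*$ is $4/5<\gamma_2$ (Li 2026a, Theorem 6).

The proof rests on the fact that all c.d.f.s increase together. So the members of the optimal set tend to fall short of a given rival prize together, and the MIA's other picks retain value alongside that set.

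### 5.2 Large Portfolios Earn Five Sixths

The MIA would mimic the i.i.d. searcher of Hill and Kertz if its picks were a rising sequence of sure prizes. But it would never choose such a sequence, because it would take the largest sure prize first. Using this restriction at every step gives a stronger bound for large portfolios.

**Theorem 3** *For any independent nonnegative prizes with finite means, and $1\le n\le|N|$,*

$$f_n^*\le\Big(\frac65+104\,n^{-1/5}\Big)f(S_n).$$

*In particular, $\liminf_{n\to\infty}\rho_n\ge5/6$.*

The error term is crude, and the theorem is of use only as an asymptotic statement.

Here is an outline of the proof. Adding an omitted option to $S_n$ gains at most $d_n$. So we must show that the options it would displace still contribute nearly $d_n$ each, apart from a total shortfall of about $f(S_n)/5$. We write off the picks with $d_s>5d_n$, each of which costs at most a fifth of its own gain. The remaining picks lose value only by overlapping with later ones. Such overlap forces the gains $d_s$ to fall, and they can fall only from $5d_n$ to $d_n$.

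### 5.3 Limits of These Guarantees

**Theorem 4** *We have $\rho_2=(2+\sqrt2)/4$, $\rho_3<0.8298$, and $\limsup_{n\to\infty}\rho_n<0.916$.*

*Proof* We describe options by their survivor functions $q$, which vanish where unspecified. Each example has a rare large prize, governed by a parameter $H\to\infty$.

*Two choices.* Let $d=\sqrt2-1$. Offer a sure prize of $1$, and two options with $q=1-d$ on $[0,1)$ and $q=d/H$ on $[1,1+H)$. The latter have the extremal distribution of Hill and Kertz.

All three means equal $1$, so the MIA may start with the sure prize and earn $1+d$. The value of the risky pair tends to $1+2d-d^2$. The ratio tends to $(2+\sqrt2)/4$, which matches Theorem 2.

*Three choices.* Offer a sure prize of $1$, and a second option that pays $20/11$ with chance $0.55$ and zero otherwise. Add three options with $q=0.55$ on $[0,1)$, $q=0.11$ on $[1,20/11)$, and $q=0.36/H$ on $[20/11,20/11+H)$.

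All five means equal $1$. Given the sure prize, each remaining option adds $0.45$. Given the first two options, each remaining option adds $0.45\times0.09+0.36=0.4005$. So the MIA may earn $1.8505$. The value of the three identical options tends to

$$1-0.45^3+\tfrac9{11}(1-0.89^3)+1.08>2.2302,$$

and $1.8505/2.2302<0.8298$.

*Many choices.* For $n\ge8$, offer $n$ options of each of two types. Type A has $q=7/n$ on $[0,1)$. Type B has $q=2.5/n$ on $[0,1)$ and $q=0.9/(nH)$ on $[1,1+H)$. As $H\to\infty$, the value of $k$ options of type A and $l$ of type B tends to

$$1-R+0.9\,l/n,\qquad\text{where }R=(1-7/n)^k(1-2.5/n)^l.$$

Along some sequence $H\to\infty$ the MIA makes the same choices, and these are greedy for the limit function. In the limit, A adds $7R/n$ and B adds $(2.5R+0.9)/n$. So A is chosen while $R>1/5$, and B once $R<1/5$.

As $n\to\infty$, the fraction of type B choices therefore tends to $\lambda=1-(\ln5)/7$, and the MIA's value tends to

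$$1-\tfrac15e^{-2.5\lambda}+0.9\lambda<1.664.$$

The value of $n$ options of type B tends to $1.9-e^{-2.5}>1.817$, and $1.664/1.817<0.916$. $\square$

**Corollary 2** *The overall worst-case share $\inf_n\rho_n$ is attained at a finite $n$, and lies strictly between $\Gamma$ and $0.8298$.*

*Proof* By Theorems 3 and 4, $\rho_n>\rho_3$ for all large $n$. So the infimum is a minimum over finitely many $n$. Finally, $\rho_n\ge\gamma_n>\Gamma$ for each $n\ge2$. $\square$

For general submodular functions, the greedy guarantee is weakest in the limit of large portfolios. In simultaneous search, the guarantee for very large portfolios is better than the one for three choices.

## 6 Conclusion

The optimality of the MIA for success-or-failure prizes is an instance of a comparison that holds for all independent nonnegative prizes with finite means: greedy commitment does at least as well as optimal search without recall. For such prizes the MIA always earns more than 74.5% of the optimal gross value, and asymptotically at least five sixths.

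We have not determined $\rho_n$ for $n\ge3$. The bounds in §5 concern gross value at a fixed size, and they do not give a share of net value in the fee problem. Correlated prizes, unequal fees, and the acceptance of several offers also lie outside our results.

## A Appendix: Omitted Proofs

Fix $n$ and an optimal set $O$ of size $n$. Relabel the options so that $i_s=s$, and write

$$S=S_n,\qquad J=S\setminus O,\qquad O'=O\setminus S,\qquad m=|J|=|O'|.$$

Every $j\in O'$ has $f(j\mid S)\le f(j\mid S_{n-1})\le d_n$. So Lemma 1 gives

$$f(O)\le f(S)+md_n\le2f(S).\tag{5}$$

If $md_n=0$, the MIA is optimal. We therefore assume $m\ge1$ and rescale the prizes so that $d_n=1$. Then $f(S)\ge n$.

### A.1 Every Portfolio Size: Proof of Theorem 2

Add the MIA's picks to $O$ one at a time. Only those in $J$ contribute, so

$$f(O)+\sum_{r\in J}f(r\mid S_{r-1}\cup O)=f(S\cup O)\le f(S)+\sum_{j\in O'}f(j\mid S).\tag{6}$$

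**Step 1: Each pick in $J$ retains value.** Fix $r\in J$ and consider the probability density $Q_{S_{r-1}}q_r/d_r$. Let

$$\Delta_{jr}=f(j\mid S_{r-1})-f(j\mid S_r)\in[0,d_r].$$

By (2), for $j\in O\setminus S_{r-1}$ the mean of $G_j$ under this density is $1-\Delta_{jr}/d_r$. For the other $j\in O$ we have $\Delta_{jr}=0$.

By Chebyshev's integral inequality, the mean of a product of nonnegative nondecreasing functions is at least the product of their means. Hence

$$f(r\mid S_{r-1}\cup O)=\int Q_{S_{r-1}}q_r\prod_{j\in O\setminus S_{r-1}}G_j\ \ge\ d_r\prod_{j\in O}\Big(1-\frac{\Delta_{jr}}{d_r}\Big).\tag{7}$$

**Step 2: Truncation and averaging.** For $j\in O$ and $1\le r\le n+1$, let

$$b_{jr}=\max\{f(j\mid S_{r-1}),1\}.$$

Let $\bar b_r$ be the geometric mean of $b_{jr}$ over $j\in O$. Both sequences are nonincreasing in $r$, lie in $[1,d_r]$ for $r\le n$, and equal $1$ at $r=n+1$.

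We can write $\Delta_{jr}=b_{jr}-b_{j,r+1}+\kappa_{jr}$, where

$$\kappa_{jr}=\big(1-f(j\mid S_r)\big)^+-\big(1-f(j\mid S_{r-1})\big)^+\ge0.$$

For $j\in O'$, telescoping gives $\sum_{r\in J}\kappa_{jr}\le1-f(j\mid S)$. For $j\in O\cap S$ and $r\in J$, we have $\kappa_{jr}=0$. Indeed, both marginal values are zero if $j<r$, and both are at least $d_j\ge1$ if $j>r$.

A product of numbers in $[0,1]$ is 1-Lipschitz in each factor. Also, $1-(b_{jr}-b_{j,r+1})/d_r\ge b_{j,r+1}/b_{jr}$, because $b_{jr}\le d_r$. So the right side of (7) is at least

$$d_r(\bar b_{r+1}/\bar b_r)^n-\sum_{j\in O'}\kappa_{jr}.$$

Substituting into (6) and using $d_r\ge\bar b_r$, we obtain

$$f(O)-f(S)\le m-\sum_{r\in J}\frac{\bar b_{r+1}^{\,n}}{\bar b_r^{\,n-1}}.\tag{8}$$

List $J$ as $r_1<\dots<r_m$. Put $y_k=\bar b_{r_k}$ for $k\le m$, and $y_k=1$ for $m<k\le n+1$. Then $\bar b_{r_k+1}\ge y_{k+1}$ for $k\le m$, and

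$$\sum_{k=1}^ny_k\le\sum_{r\in J}d_r+(n-m)\le f(S).$$

Since $y_{k+1}^n/y_k^{n-1}=1$ for $k>m$, inequality (8) yields

$$f(O)-f(S)\le n-\sum_{k=1}^n\frac{y_{k+1}^n}{y_k^{n-1}}.\tag{9}$$

**Step 3: The Hill–Kertz calculation.** This last step is theirs, in the form given by Li (2026b, Proposition 2.1). Let $x_k$ solve (4) with $\beta=\beta_n$. The tangent to $w^n$ at $w=x_k^{1/n}$ gives

$$\frac{y_{k+1}^n}{y_k^{n-1}}\ge n\,x_k^{1-1/n}y_{k+1}-(n-1)x_ky_k.$$

Sum over $k$, using (4) and $x_n=y_{n+1}=1$. The right sides total $n-\beta_n\sum_{k=1}^ny_k$. So (9) gives $f(O)-f(S)\le\beta_nf(S)$. $\square$

### A.2 Small Chances and Overlap

Separating large chances from small ones is familiar from approximation schemes for this problem (see Mehta et al. 2020). We need the following version. Part (b) adapts the standard comparison between Hellinger distance and relative entropy.

**Lemma 3** *Let $B$ and $T$ be disjoint sets, and let $D>0$ satisfy $f(j\mid B)\le D$ for all $j\in T$. Let $0<\delta\le1/2$, and let $\Lambda$ be the set of prize levels at which $q_j>\delta$ for some $j\in T$.*

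*(a) We have $\int_\Lambda Q_B\le D/\delta$. Outside $\Lambda$, we have $Q_T>0$ and $-\ln Q_T\le(1+2\delta)\sum_{j\in T}q_j$.*

*(b) We have*

$$\int Q_B\big(1-\sqrt{Q_T}\big)^2\le\frac12\Big[\sum_{j\in T}f(j\mid B)-f(T\mid B)\Big]+D\Big(\delta|T|+\frac1\delta\Big).$$

*Proof* The claims are trivial if $T$ is empty.

(a) The sets $\{q_j>\delta\}$ are initial intervals of $[0,\infty)$, so they are nested. Thus $\Lambda$ equals one of them. For that $j$, we have $\delta\int_\Lambda Q_B\le\int Q_Bq_j\le D$. For $q\le\delta$, we have $-\ln(1-q)\le q/(1-q)\le(1+2\delta)q$.

(b) For $0<v\le1$, we have $-\ln v\ge(1-v)+(1-v)^2/2$. With $v=\sqrt{Q_T}$, this rearranges to

$$2\big(1-\sqrt{Q_T}\big)^2\le-\ln Q_T-(1-Q_T).$$

Let $g=\sum_{j\in T}q_j$, so that $g\ge1-Q_T$ everywhere. Use (a) outside $\Lambda$ and the trivial bound on $\Lambda$. At every level, we get

$$2\big(1-\sqrt{Q_T}\big)^2\le g-(1-Q_T)+2\delta g+2\cdot\mathbf 1_\Lambda.$$

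Multiply by $Q_B/2$ and integrate, using (2) and (a). $\square$

### A.3 Large Portfolios: Proof of Theorem 3

For $n<1024$, the theorem follows from (5). For $n\ge1024$, put

$$K=\lceil n^{1/5}\rceil,\qquad\eta=\frac4{5K},\qquad\delta=\sqrt{K/n}.$$

Then $4\le K\le\frac54n^{1/5}$, $\eta\le1/5$, and $\delta\le1/2$.

**Step 1: Group the picks by their gains.** Let $z_s=1/d_s\in(0,1]$, which is nondecreasing in $s$. Fix an offset $U\in[0,1)$, over which we will later average. Define

$$t_k=1-(k+U)\eta,\qquad B_k=\{s\in S:z_s<t_k\}\qquad(k=-1,0,\dots,K-1).$$

Each $B_k$ is an initial segment of the picks, and $B_{-1}=S$. Also, $t_{K-1}=1/5+(1-U)\eta$.

Call the picks in $B_{K-1}$ *early*. The others fall into the blocks

$$I_k=B_{k-1}\setminus B_k=\{s\in S:t_k\le z_s<t_{k-1}\}\qquad(k=0,\dots,K-1).$$

Let $J_k=J\cap I_k$. For $s\in I_k$, put $e_s=1/t_k-d_s\ge0$.

If $I_k$ is nonempty, the first pick after $B_k$ lies in it. Lemma 1 then gives $f(s\mid B_k)\le1/t_k\le5$ for every $s\in I_k$. This is where we use the fact that later picks were passed over earlier. Lemma 1 also gives $f(T\mid B_k)\ge\sum_{s\in T}d_s$ for $T\subseteq I_k$.

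Define the following functions of the prize level:

$$h_k=\sqrt{Q_{B_k}},\qquad a_k=h_k-h_{k-1}=h_k\big(1-\sqrt{Q_{I_k}}\big),\qquad w_k=h_k\big(1-\sqrt{Q_{J_k}}\big).$$

Apply Lemma 3(b) with $B=B_k$ and $D=5$, first to $T=I_k$ and then to $T=J_k$. This gives

$$\int a_k^2\le\frac12\sum_{s\in I_k}e_s+5\delta|I_k|+\frac5\delta,\qquad\int w_k^2\le\frac12\sum_{s\in J_k}e_s+5\delta|J_k|+\frac5\delta.\tag{10}$$

**Step 2: Compare the two portfolios.** Let $\xi_k=2\big(1-\sqrt{Q_{J_k}}\big)$. Then $\xi_k\le2$ and

$$1-Q_{J_k}\le\xi_k\le-\ln Q_{J_k}.\tag{11}$$

Apply Lemma 3(a) with $B=S$, $T=O'$, and $D=1$. Outside $\Lambda$, and where $Q_J>0$, the inequality $1-v\le-\ln v$ gives

$$Q_S-Q_O=Q_S\Big(1-\frac{Q_{O'}}{Q_J}\Big)\le Q_S\Big[(1+2\delta)\sum_{j\in O'}q_j-\sum_k\xi_k\Big].$$

Where $Q_J=0$, we have $Q_S=0$, so the same upper bound on $Q_S-Q_O$ holds. On $\Lambda$, it holds after adding $(1+2K)Q_S$ to the right side. Integrating,

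$$f(O)-f(S)\le m-\sum_k\int Q_S\xi_k+2\delta n+\frac{1+2K}\delta.\tag{12}$$

**Step 3: Bound what each block still contributes.** Fix $k$ and let $\zeta=\zeta_k=1-(k+1)\eta\in[1/5,1)$. We have $Q_S=h_{-1}^2$ and $h_k-h_{-1}=\sum_{l=0}^ka_l$. Expanding $(h_{-1}-\zeta h_k)^2\ge0$ gives

$$Q_S\ge(2\zeta-\zeta^2)h_k^2-2\zeta h_k\sum_{l=0}^ka_l.$$

Multiply by $\xi_k$. Then use $h_k\xi_k=2w_k$ and $4\zeta w_ka_l\le4\zeta^2w_k^2+a_l^2$ to get

$$Q_S\xi_k\ge(2\zeta-\zeta^2)h_k^2\xi_k-4\zeta^2(k+1)w_k^2-\sum_{l=0}^ka_l^2.\tag{13}$$

By (11) and (2),

$$\int h_k^2\xi_k\ge f(J_k\mid B_k)\ge\sum_{s\in J_k}d_s.$$

Now integrate (13) and sum over $k$, noting that $a_l^2$ occurs $K-l$ times. Apply (10) and substitute into (12). Since $m=|J\cap B_{K-1}|+\sum_k|J_k|$, the result is

$$f(O)-f(S)\le|J\cap B_{K-1}|+\sum_k\sum_{s\in J_k}A_s+\sum_k\sum_{s\in I_k}C_s+\mathcal E.\tag{14}$$

Here, for $s\in I_k$,

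$$A_s=1-(2\zeta_k-\zeta_k^2)d_s+2\zeta_k^2(k+1)e_s,\qquad C_s=\tfrac12(K-k)e_s,$$

and the error term is

$$\mathcal E=2\delta n+\frac{1+2K}\delta+25K\delta n+\frac{25K^2}\delta\le26\Big(K\delta n+\frac{K^2}\delta\Big)=52K^{3/2}\sqrt n.$$

We read (14) as a list of charges to individual picks. An early pick pays at most $1$. A pick in a block pays $C_s$, and it also pays $A_s$ if it lies in $J$.

**Step 4: Average the charges over the offset.** Let $U$ be uniform on $[0,1)$. Let $\theta_s$ be the fractional part of $(z_s-1)/\eta+U$, which is also uniform on $[0,1)$. Whenever $s\in I_k$, we have

$$z_s-t_k=\eta\theta_s,\qquad e_s=\frac{\eta\theta_s}{t_kz_s}\le25\eta,\qquad\zeta_k\le t_k\le z_s\le\zeta_k+2\eta.$$

Since $d_s\le5$, these relations imply

$$(2\zeta_k-\zeta_k^2)d_s\ge(2z_s-z_s^2-4\eta)d_s\ge2-z_s-20\eta$$

and

$$2\zeta_k^2(k+1)e_s\le2\theta_s(1-\zeta_k)\le2\theta_s(1-z_s)+4\eta.$$

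Moreover, $t_k\le1$ and $\eta\le1/5$, so

$$(K-k)\eta=t_k-\big(\tfrac15-U\eta\big)\le\big(\tfrac45+\eta\big)t_k.$$

Therefore

$$A_s\le(2\theta_s-1)(1-z_s)+24\eta,\qquad C_s\le\theta_s\Big(\frac25+\frac\eta2\Big)d_s.\tag{15}$$

There are two cases.

*Case 1: $z_s\ge1/5+\eta$.* Then $s$ lies in some block for every $U$. Membership in $J$ does not depend on $U$, and $\theta_s$ has mean $1/2$. By (15), the expected charge is at most $(1/5+\eta/4)d_s+24\eta$.

*Case 2: $z_s<1/5+\eta$.* Then, for each $U$, the pick is either early or in $I_{K-1}$. In the latter event, $A_s\le1+24\eta$ and $C_s=e_s/2\le13\eta$. Either way, the charge is at most

$$1+37\eta\le(1/5+\eta)d_s+37\eta.$$

So every pick has expected charge at most $(1/5+\eta)d_s+37\eta$. Take expectations in (14), and use $\sum_sd_s=f(S)\ge n$. This yields

$$\frac{f(O)}{f(S)}\le\frac65+38\eta+\frac{52K^{3/2}}{\sqrt n}\le\frac65+(31+73)\,n^{-1/5}.\qquad\square$$
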